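\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,lmodern,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\myspan}{span}

\title{\bf The polynomial kernel method beyond set products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic rates given by the polynomial kernel method on spheres, balls and simplices pass to Cartesian products. We ask whether the product structure can be relaxed. We consider all positive operators that take values in polynomials of degree $t$ and never raise the degree. They include every nonnegative kernel that is diagonal in a graded orthogonal basis, for any measure.
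If the radius of one factor of the bi-sphere is a nonconstant affine function on the other factor, every such operator has error $\Omega(1/t)$, however small the slope. The same holds for convex factors, where we show that the bound is sharp up to a logarithm.
We then prove that a polytope admits the error $O(1/t^2)$ if and only if it is a product of simplices. Every other polytope loses at least a factor $\log t$, and a power of $t$ if it is centrally symmetric.

\medskip\noindent
{\small\textbf{Keywords.} polynomial kernel method, Cartesian product, positive linear operator, polytope, inscribed ellipse}
\end{abstract}

\section{Introduction}

Let $\X\subset\R^n$ be compact. We write $\R[\x]_d$ for the polynomials of degree at most $d$, viewed as functions on $\X$, and $\|\cdot\|_\X$ for the supremum norm. The Moment-SOS hierarchy bounds the minimum of a polynomial on $\X$ by sums of squares certificates of increasing degree. The polynomial kernel method analyzes these bounds through an operator that is close to the identity and maps nonnegative polynomials to polynomials with a certificate.

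\subsection{Degree-preserving kernels for polynomial optimization}

Magron \cite[Theorem 11]{Mag} shows that this method is stable under Cartesian products. His hypothesis on each factor is the existence of a probability measure, a graded orthogonal decomposition $\R[\x]_d=\bigoplus_{|\kappa|\le d}H_\kappa$ with orthonormal bases $B_\kappa$, and kernels
\begin{equation}\label{eq:diag}
\sum_{|\kappa|\le 2t}\lambda_\kappa\sum_{P\in B_\kappa}P(\x)P(\x')
\end{equation}
that lie in the preordering, with $\lambda_0=1$ and $|1-\lambda_\kappa|\le\eta(t)$. We use the last bound only for $|\kappa|\le2$. His examples with $\eta(t)=O(1/t^2)$ are spheres, balls, simplices and their products. \emph{Is the product structure needed? Do such kernels survive a small deformation of a product, and do they exist on any other polytope?}

We answer these questions for a larger class. A \emph{degree-preserving kernel of order $t$} is a linear operator $\K$ on $C(\X)$ such that
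\begin{align}
&\K1=1,\ \text{ and }\ \K u\ge0\ \text{ whenever }u\ge0,\tag{K1}\label{K1}\\
&\K u\in\R[\x]_t\ \text{ for all }u\in C(\X),\tag{K2}\label{K2}\\
&\K\,\R[\x]_d\subseteq\R[\x]_d\ \text{ for all }d.\tag{K3}\label{K3}
\end{align}
Its error, and the best error at order $t$, are
\[
\eps(\K):=\max\{\|\K p-p\|_\X: p\in\R[\x]_2,\ \|p\|_\X\le1\},\qquad \eps_\X(t):=\inf_\K\eps(\K).
\]
A kernel \eqref{eq:diag} gives $\eps_\X(2t)=O(\eta(t))$. Hence lower bounds on $\eps_\X$ apply to every choice of measure, decomposition, eigenvalues and defining inequalities.

\subsection{Related works on kernels and convergence rates}

Kernels with error $O(1/t^2)$ were used by Fang and Fawzi \cite{FF} on the sphere, by Slot \cite{Slot} on the ball and the simplex, and by Laurent and Slot \cite{LS} on the hypercube. Products were treated by Magron \cite{Mag} and independently by Tran and Toh \cite{TT}. The fact that positive polynomial operators cannot beat $1/t^2$ goes back to Korovkin \cite{Kor}. We know of no stronger lower bound in the literature for the class \eqref{K1}--\eqref{K3}.

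For the hierarchy itself, Blomenhofer et al.\ \cite{BG} have announced optimal worst-case rates, with Lean certificates: $\Theta(\log^2t/t^2)$ for Schm\"udgen-type bounds on compact sets, and $\Theta(1/t^4)$ for Archimedean constraints with linearly independent active gradients. Our lower bounds concern the kernels and not the hierarchy.

The closest rigidity results concern other operators. Altomare, Cappelletti Montano, Leonessa and Ra\c sa \cite{ACLR} study positive operators that satisfy \eqref{K3} and fix affine functions, and show that they single out ellipsoids among strictly convex bodies. Bakry, Orevkov and Zani \cite{BOZ} classify the planar domains carrying an elliptic, symmetric, degree-preserving diffusion. The only polygons in their list are triangles and parallelograms. We borrow from them the observation that a quadratic diffusion matrix must satisfy divisibility conditions at the boundary. A kernel, however, need not approximate a diffusion, because it may have jumps at every scale; see \cite{CLS} for degree-preserving generators with jumps. Controlling these jumps is the main difficulty below.

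\subsection{Our contributions}

Given compact sets $\X_1,\X_2$ and an affine function $g$ that is positive on $\X_1$, we define the \emph{tilted product}
\[
\X_1\times_g\X_2:=\{(\x,g(\x)\y):\x\in\X_1,\ \y\in\X_2\}.
\]
For $g=1$ this is the Cartesian product. Other examples are trapezoids, truncated cones, and the tilted bi-sphere $\{\|\x\|=1,\ \|\y\|=1+\delta x_1\}$ with $0<\delta<1$.

\begin{theorem}\label{th:tilt}
Let $\X_1$ be a sphere of positive dimension, a convex body, or a product of such sets. Let $\X_2$ be a compact set with at least two points. If $g$ is not constant, then $\X=\X_1\times_g\X_2$ satisfies $\eps_\X(t)\ge c/t$ for some $c>0$ and all $t\ge1$.
\end{theorem}

Thus an arbitrarily small tilt of the bi-sphere costs a full power of $t$, although the hierarchy on that set converges at the rate $O(1/t^4)$ by \cite{BG}. For convex factors, the exponent in Theorem~\ref{th:tilt} is exact.

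\begin{theorem}\label{th:upper}
Every convex body satisfies $\eps_\X(t)=O(\log t/t)$.
\end{theorem}

Our main result is a converse of the product construction for polytopes.

\begin{theorem}\label{th:polytope}
Let $\X\subset\R^n$ be a polytope with nonempty interior.
\begin{enumerate}
\item[(a)] If $\X$ is affinely isomorphic to a product of simplices, then $\eps_\X(t)=\Theta(1/t^2)$.
\item[(b)] Otherwise, $\eps_\X(t)\ge c\log t/t^2$ for some $c>0$ and all $t\ge2$.
\item[(c)] If $\X$ is centrally symmetric and is not a parallelepiped, then $\eps_\X(t)\ge c\,t^{-2+\delta}$ for some $c,\delta>0$.
\end{enumerate}
\end{theorem}

Part (c) covers the $\ell_1$-ball for $n\ge3$. By part (b), products of simplices are the only polytopes on which the hypothesis of \cite[Theorem 11]{Mag} can hold with a quadratic rate.

\subsection{Outline of the proof technique}

All lower bounds apply \eqref{K3} to polynomials of high degree that are extremal on $\X$. For Theorems~\ref{th:tilt} and~\ref{th:polytope}(c), these are Chebyshev polynomials. We evaluate their images at an exterior point where supporting hyperplanes meet. The values nearly satisfy the Chebyshev recurrence, so they keep growing, which \eqref{K2} forbids beyond degree $t$.

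For Theorem~\ref{th:polytope}(b), we restrict to extremal inscribed ellipses, a tool from the theory of Bernstein inequalities \cite{Sar,BLMR}. We add up the truncated covariances of $\K$ over about $\log t$ dyadic scales. The sum is at least of order $\log t/t^2$, while each jump creates an error at essentially one scale. Along the ellipses, \eqref{K3} forces some entries of this sum to be quadratic polynomials up to $O(\eps(\K))$. Boundary conditions then show that either the sum is $O(\eps(\K))$ in some direction, or a simplex splits off as a Cartesian factor.

\section{Preliminaries: moments of a kernel}

Let $\K$ be a degree-preserving kernel of order $t$ and put $\eps:=\eps(\K)$. Constants $c,C>0$ and implied constants never depend on $t$ or $\K$. By \eqref{K1}, we have $\K u(\x)=\E_\x u(\x')$ for a random point $\x'\in\X$. We write $\Delta u:=u(\x')-u(\x)$. For each fixed affine function $\zeta$,
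\begin{equation}\label{eq:mom}
|\E_\x\Delta\zeta|\le C\eps,\qquad \E_\x\|\Delta\x\|^2\le C\eps .
\end{equation}
On a convex body, every $p\in\R[\x]_k$ satisfies Markov's inequality $\|\nabla p\|_\X\le Ck^2\|p\|_\X$ \cite{Wil}. On each compact subset of the interior, it satisfies Bernstein's inequality $\|\nabla p\|\le Ck\|p\|_\X$.

The first lemma is a directional form of Korovkin's bound.

\begin{lemma}\label{lem:spread}
Let $\X$ be a convex body, $\zeta$ a nonconstant affine function, and $B$ a closed ball in the interior of $\X$. Then $\int_B\E_\x\min\{(\Delta\zeta)^2,t^{-2}\}\,d\x\ge c/t^2$. In particular, $\eps_\X(t)\ge c/t^2$.
\end{lemma}

\begin{proof}
Fix $v$ with $\zeta(\x+v)-\zeta(\x)=\pi$. For $\x$ in the concentric ball of half the radius, put $\x^+=\x+v/(Mt)$ and $u=\cos(Mt(\zeta-\zeta(\x)))$. If the constant $M$ is large, then $\x^+\in B$, and \eqref{K2} and Bernstein's inequality give $|\K u(\x)-\K u(\x^+)|\le1$. Hence
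\[
\E_\x[1-\cos(Mt\Delta\zeta)]+\E_{\x^+}[1-\cos(Mt\Delta\zeta)]=2-\K u(\x)+\K u(\x^+)\ge1 .
\]
Now use $1-\cos(Mt\Delta\zeta)\le Ct^2\min\{(\Delta\zeta)^2,t^{-2}\}$ and integrate.
\end{proof}

A \emph{facet function} of a polytope is a nonzero affine function that is nonnegative on the polytope and vanishes on a facet.

\begin{lemma}\label{lem:facet}
Let $f$ be a facet function of a polytope $\X$. For $\x\in\X$ and $0<\delta\le1$,
\begin{align}
\E_\x\big[\|\Delta\x\|\,|\Delta\sqrt f|\big]&\le C\eps f(\x)^{-1/3},\label{eq:fa}\\
\E_\x\big[|\Delta f|\min\{\|\Delta\x\|,\delta\}\big]&\le C\eps(f(\x)+\delta)^{1/6}.\label{eq:fb}
\end{align}
\end{lemma}

\begin{proof}
Scale $f$ so that $f\le1$. For $0<\eta\le1$, put $D=\lceil1/\eta\rceil$ and
\[
Q(\x):=\E_\x\big[(\Delta f)^2(1-f(\x')/2)^D\big].
\]
Expanding the square and using \eqref{K3} shows that $Q\in\R[\x]_{D+2}$. By \eqref{eq:mom}, we have $0\le Q\le C\eps$ on $\X$, and $Q\le CD^{-1}\E_\x\Delta f\le C\eps\eta$ on the facet. Writing $\x$ as a convex combination of vertices shows that its distance to the facet is at most $Cf(\x)$. Markov's inequality gives $Q(\x)\le C\eps(\eta+\eta^{-2}f(\x))$. Therefore
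\begin{equation}\label{eq:near}
\E_\x\big[(\Delta f)^2\,1_{f(\x')\le\eta}\big]\le C\eps\eta\qquad\text{if }f(\x)\le\eta^3 .
\end{equation}

For \eqref{eq:fa}, take $\eta=f(\x)^{1/3}$. Where $f(\x')\le\eta$, use $|\Delta\sqrt f|\le|\Delta f|/\sqrt{f(\x)}$, Cauchy--Schwarz and \eqref{eq:near}. Elsewhere, use $|\Delta\sqrt f|\le|\Delta f|/\sqrt\eta$ and \eqref{eq:mom}.

For \eqref{eq:fb}, take $\eta=\min\{1,2(f(\x)+\delta)^{1/3}\}$. The event $f(\x')\le\eta$ contributes at most $C\eps\sqrt\eta$. On its complement $\Delta f\ge\eta/2$, so the complement contributes at most $2\delta\eta^{-1}\E_\x(\Delta f)^2\le C\eps\delta^{2/3}$.
\end{proof}

\section{Convergence rates on tilted set products}

Let $T_k$ be the Chebyshev polynomials of the first kind.

\begin{lemma}\label{lem:rec}
Let $\ell$ be affine with $|\ell|\le1$ on $\X$, let $R>1$, and put $\tau_0=(R+R^{-1})/2$. Let $w\in\C^n$ satisfy $|p(w)|\le R^k\|p\|_\X$ for all $k$ and all $p\in\R[\x]_k$. If
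\[
\big|\K\big((\tau_0-\ell)T_k(\ell)\big)(w)\big|\le\eta R^k\qquad\text{for all }k\ge0,
\]
then $\eta\ge c/t$, where $c>0$ depends only on $R$.
\end{lemma}

\begin{proof}
Put $u_k=\K(T_k(\ell))(w)$ and $v_k=R^{-k}(u_{k+1}-R^{-1}u_k)$. The case $k=0$ gives $|v_0|\ge\tau_0-R^{-1}-\eta$. For $k\ge1$, the Chebyshev recurrence gives
\[
|v_k-v_{k-1}|=R^{-k}|u_{k+1}-2\tau_0u_k+u_{k-1}|\le2\eta .
\]
By \eqref{K1} and \eqref{K2}, we have $|u_k|\le R^t$ for all $k$. Hence $\tau_0-R^{-1}\le(2k+1)\eta+2R^{t-k}$. The left side is positive, so it suffices to take $k-t$ equal to a large constant.
\end{proof}

\subsection{Tilted products of spheres and convex bodies}

\begin{proof}[Proof of Theorem~\ref{th:tilt}]
Write $g$ as a positive multiple of $\tau_0-\ell$, where $\ell$ is affine and $\ell(\X_1)=[-1,1]$. Since $g>0$, we have $\tau_0=(R+R^{-1})/2$ with $R>1$. The set $\X_1$ contains a curve $\gamma(\theta)=p_0+p_1\cos\theta+p_2\sin\theta$ with $\ell(\gamma(\theta))=\cos\theta$: in each factor, take a great circle or a segment that runs from a maximizer to a minimizer of $\ell$.

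Choose a linear form $\lambda$ that is not constant on $\X_2$, with maximizer $\y_+$ and minimizer $\y_-$. The affine functions $f_\pm(\x,\y)=\pm(\lambda(\y_\pm)g(\x)-\lambda(\y))$ are nonnegative on $\X$, and their sum is a positive multiple of $g$. They vanish respectively on the curves
\[
\gamma_\pm(\theta)=\big(\gamma(\theta),\,g(\gamma(\theta))\y_\pm\big)\in\X .
\]
At the complex parameter with $e^{\ib\theta}=R$ we have $g(\gamma(\theta))=0$, so both curves pass through the same complex point $w$. A polynomial $p$ of degree $k$ restricts to a trigonometric polynomial of degree at most $k$ on either curve. The maximum principle gives, for either sign,
\[
|p(w)|\le R^k\max_{\theta\in\R}|p(\gamma_\pm(\theta))| .
\]
By \eqref{K3}, the polynomial $\K(f_\pm T_k(\ell))$ has degree at most $k+1$. On $\gamma_\pm$, its modulus is at most $\K f_\pm=\K f_\pm-f_\pm\le C\eps$. Its value at $w$ is therefore $O(\eps R^k)$. Adding the two signs, we can apply Lemma~\ref{lem:rec} with $\eta=C\eps$.
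\end{proof}

\subsection{Extension to centrally symmetric polytopes}

Let $\Phi(\tau)=\tau+\sqrt{\tau^2-1}$, with the branch for which $|\Phi|\ge1$. For a polytope $\X=\{\x:|\ell_i(\x)|\le1\ \forall i\}$ with linear forms $\ell_i$, Lundin's formula \cite{Lun} (see also \cite[Section 3]{BLMR}) gives
\begin{equation}\label{eq:lundin}
|p(v)|\le\|p\|_\X\max_i|\Phi(\ell_i(v))|^k\qquad(p\in\R[\x]_k,\ v\in\C^n).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:polytope}(c)]
Take an irredundant description as above. It has more than $n$ forms, so we may assume that $\ell:=\ell_1$ lies in the span of the others. Let $w$ maximize $\ell$ on $\{|\ell_i|\le1,\ i\ge2\}$. Then $\tau_0:=\ell(w)>1$, and by \eqref{eq:lundin} the point $w$ is admissible in Lemma~\ref{lem:rec} with $R=\Phi(\tau_0)$. By linear programming duality, $\tau_0-\ell$ is a combination of facet functions $f=1\pm\ell_j$ with $j\ge2$ and $f(w)=0$. Fix one of them and put
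\[
Q:=\K(fT_k(\ell))-f\,\K(T_k(\ell))\in\R[\x]_{k+1}.
\]
We have $|Q(\x)|\le\E_\x|\Delta f|$. By \eqref{eq:mom}, this is at most $C\sqrt\eps$ on $\X$ and at most $C\eps$ on the facet $F$ of $f$.

Take the line through $w$ and a point of the relative interior of $F$, parametrized as $v(\tau)$ with $\ell(v(\tau))=\tau$. Then $v(\tau)\in F$ for real $\tau\le1$ close to $1$. We claim that the maximum in \eqref{eq:lundin} at $v(\tau)$ equals $|\Phi(\tau)|^k$ for all $\tau$ in a complex neighborhood $G$ of $[1,\tau_0]$. At points of $(1,\tau_0]$, we have $|\Phi(\tau)|>1$, while the other terms equal $1$. Near $\tau=1$, the form $\ell_j$ is constant on the line, and $\ell_i(v(1))\in(-1,1)$ for $i\ne1,j$. Hence, for $i\ge2$ and $\tau\to1$,
\[
\log|\Phi(\ell_i(v(\tau)))|=O(|\im\tau|)=o(\log|\Phi(\tau)|),
\]
where the last step follows from $\im\cosh(\alpha+\ib\beta)=\sinh\alpha\sin\beta$. This proves the claim.

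Take $G$ thin and convex. The function $Q(v(\tau))/\Phi(\tau)^{k+1}$ is holomorphic on $G\setminus[-1,1]$ and bounded there by $C\sqrt\eps$. Its boundary values on the slit are bounded by $C\eps$. The two-constants theorem gives
\[
|\K(fT_k(\ell))(w)|=|Q(w)|\le C\eps^{(1+\beta)/2}R^k,
\]
where $\beta>0$ is the harmonic measure of the slit at $\tau_0$. Taking the smallest $\beta$ over the facets involved, Lemma~\ref{lem:rec} yields $\eps\ge c\,t^{-2/(1+\beta)}$.
\end{proof}

\subsection{A kernel on every convex body}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Assume that $\X$ contains the unit ball, and let $D$ be its diameter. Put $k=\lfloor t/4\rfloor$ and $r=M\log t/t$, and consider the Chebyshev needle polynomial
\[
q(h)=Z^{-1}\,T_k\big(1+(r^2-\|h\|^2)/D^2\big)^2,\qquad \int_{\|h\|\le r}q=1 .
\]
We have $0\le q\le1/Z$ for $r\le\|h\|\le D$. Moreover, $Z\ge cr^ne^{ckr}\ge t^{n+1}$ if the constant $M$ and then $t$ are large. The operator
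\[
\mathbf Mu(\x)=\int_{\|h\|\le r}u((1-r)\x+h)\,q(h)\,dh
\]
satisfies \eqref{K1} and \eqref{K3}, and has error $O(r)$. Its density at $\x$ is $q_\x-\rho_\x$, where $q_\x=q(\,\cdot-(1-r)\x)$ has degree at most $t$ and $0\le\rho_\x\le1/Z$ on $\X$.

Let $\Pi_t$ be the orthogonal projection of $L^2(\X,d\x)$ onto $\R[\x]_t$. Then $\mathbf M\Pi_t$ satisfies \eqref{K2} and \eqref{K3}, and agrees with $\mathbf M$ on $\R[\x]_2$. Its density is $q_\x-\Pi_t\rho_\x$. By Markov's inequality, any $p\in\R[\x]_t$ satisfies $|p|\ge\|p\|_\X/2$ on a subset of $\X$ of volume $ct^{-2n}$, so $\|p\|_\X\le Ct^n\|p\|_{L^2}$. The density is therefore at least $-C/t$. Adding $C/t$ to it and normalizing gives a degree-preserving kernel with error $O(r)$.
\end{proof}

\section{Convergence rates on arbitrary polytopes}

Let $\X$ be a polytope with facet functions $f_1,\dots,f_L$. We identify $\R^n$ with a hyperplane $\{e=1\}$ of $V=\R^{n+1}$, so that affine functions become linear forms on $V$. Let $\mathcal C$ be the cone over $\X$.

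For $t\ge16$, let $\cD$ be the set of powers of two in $[t^{1/4},t^{1/2}]$, and let $N(r)$ be the number of $\kappa\in\cD$ with $\kappa r\le1$. We define the \emph{weighted covariance}
\[
A_\x(\zeta,\xi):=\E_\x\big[N(\|\Delta\x\|)\,\Delta\zeta\,\Delta\xi\big]\qquad(\x\in\X,\ \zeta,\xi\in V^*),
\]
and extend it to $\x\in\mathcal C$ as a homogeneous function of degree two. Note that $A(\zeta,e)=0$. We have $N(\|\Delta\x\|)=|\cD|$ unless $\|\Delta\x\|>t^{-1/2}$, which has probability $O(t\eps)$. Thus, with $\zeta$ and $B$ as in Lemma~\ref{lem:spread},
\begin{equation}\label{eq:lower}
\int_BA_\x(\zeta,\zeta)\,d\x\ \ge\ |\cD|\Big(\frac c{t^2}-\frac{C\eps}t\Big)\ \ge\ c\,\frac{\log t}{t^2}-C\eps .
\end{equation}

\subsection{The covariance along inscribed ellipses}

\begin{lemma}\label{lem:ellipse}
Let $h_1,\dots,h_l$ be facet functions with sum $e$. Let $\gamma:\R\to\mathcal C$ be a polynomial curve of degree at most two with $h_i(\gamma(s))=(a_i+sb_i)^2$, where $a,b\in\R^l$ are linearly independent and $(a_i,b_i)\ne0$ for all $i$. For $\zeta\in V^*$, put
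\[
\phi(s):=\sum_{i=1}^l\frac{b_i}{a_i+sb_i}\,A_{\gamma(s)}(\zeta,h_i).
\]
There is a polynomial $Y$ of degree at most two with the following properties.
\begin{enumerate}
\item[(i)] $\int|\phi-Y|\,ds\le C\eps$ on each compact interval where no $h_i\circ\gamma$ vanishes.
\item[(ii)] If $\zeta$ is a facet function that vanishes at $\gamma(s_0)$, and no $h_i$ vanishes there, then $|Y(s_0)|\le C\eps$.
\end{enumerate}
The polynomial $Y$ depends measurably on $\gamma$, and the constants are locally uniform in $\gamma$ and $s_0$.
\end{lemma}

\begin{proof}
\emph{Passing to the sphere.} Let $\hat a,\hat b$ be the Gram--Schmidt basis obtained from $a,b$, and put $z(\theta)=\hat a\cos\theta+\hat b\sin\theta$. Write $a+sb=\lambda z(\theta)$ with $\lambda>0$, and set $\x(\theta)=\lambda^{-2}\gamma(s)$. This curve lies in $\X$, its coordinates belong to $\mathcal T:=\myspan(1,\cos2\theta,\sin2\theta)$, and $h_i(\x(\theta))=z_i(\theta)^2$. We denote derivatives in $s$ by primes and derivatives in $\theta$ by dots. Then $b_i/(a_i+sb_i)=\lambda'/\lambda+\theta'\dot z_i/z_i$, and $\lambda^2\theta'$ is a nonzero constant. Since $A(\zeta,e)=0$,
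\[
\phi(s)=\mathrm{const}\cdot\lambda^2A_{\x(\theta)}(\zeta,\xi),\qquad\xi:=\sum_i(\dot z_i/z_i)\,h_i .
\]
The space $\lambda^2\mathcal T$ consists of the polynomials in $s$ of degree at most two.

At $\x=\x(\theta)$, put $\Delta z_i:=\operatorname{sign}(z_i)\Delta\sqrt{h_i}$ and $r:=\|\Delta z\|$, so that $z+\Delta z$ is a unit vector. Define the real $\pi$-periodic function
\[
\psi(\theta):=\E_\x\big[N(r)\,\Delta\zeta\ \dot z\cdot\Delta z\big].
\]
Away from the zeros of the $z_i$, we have $r\le C\|\Delta\x\|$ and $\Delta\xi=2\dot z\cdot\Delta z+O(r^2)$. There we also have $rN(r)\le C$ and $r|N(r)-N(\|\Delta\x\|)|\le C\|\Delta\x\|$. By \eqref{eq:mom}, this gives $A_\x(\zeta,\xi)=2\psi+O(\eps)$. Let $Y_0$ be the Fourier projection of $\psi$ onto $\mathcal T$. It suffices to show that $\|\psi-Y_0\|_{L^1}\le C\eps$ and, in case (ii), that $|Y_0(\theta_0)|\le C\eps$ at the angle $\theta_0$ corresponding to $s_0$.

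\emph{Test polynomials.} Let $S$ range over the $l\times l$ diagonal sign matrices. The form $\frac12\sum_S((\hat a+\ib\hat b)\cdot Sz)^{2k}$ is even in each $z_i$. Substituting $z_i^2=h_i$ turns it into a complex polynomial $P_k$ of degree at most $k$ on $\X$. By \eqref{K3}, the function $\E_\x[\Delta\zeta\,P_k(\x')]=\K(\zeta P_k)-\zeta\K P_k$ has degree at most $k+1$. Hence
\[
F(\theta):=\sum_{\kappa\in\cD}\frac1\kappa\sum_{k=\kappa}^{2\kappa-1}\frac{e^{-2\ib k\theta}}{2\ib k}\,\E_{\x(\theta)}[\Delta\zeta\,P_k(\x')]
\]
contains no harmonic $e^{2\ib j\theta}$ with $j\ge2$.

We compare $F$ with $\psi$. Put $\rho_S=(z+\ib\dot z)\cdot Sz$ and $d_S=(z+\ib\dot z)\cdot S\Delta z$. Since $e^{-\ib\theta}(\hat a+\ib\hat b)=z+\ib\dot z$, we have
\[
e^{-2\ib k\theta}P_k(\x')=\tfrac12\sum_S(\rho_S+d_S)^{2k},\qquad |\rho_S|\le1,\quad|\rho_S+d_S|\le1,\quad|d_S|\le r .
\]
For $\kappa\le k<2\kappa$, Taylor's formula if $\kappa r\le1$, and the trivial bound otherwise, give
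\[
\frac{(\rho_S+d_S)^{2k}}{2k}=\frac{\rho_S^{2k}}{2k}+\rho_S^{2k-1}d_S\,1_{\kappa r\le1}+O\big(\min\{\kappa r^2,\kappa^{-1}\}\big).
\]
By \eqref{eq:mom}, the first term contributes $O(\eps t^{-1/4})$ to $F$. The remainders sum over $\cD$ to $O(\min\{r,t^{-1/4}\})$, with no factor $\log t$. For $S=\pm I$, the middle term equals $(\ib\,\dot z\cdot\Delta z-r^2/2)1_{\kappa r\le1}$. It contributes $\psi$, plus a remainder of the same size as before.

For any other $S$, put $\mu:=\min_iz_i^2$. Then
\[
|1-\rho_S^2|\ge1-(\re\rho_S)^2=1-(z\cdot Sz)^2\ge2\mu .
\]
The average of $\rho_S^{2k-1}$ over $\kappa\le k<2\kappa$ thus has modulus at most $\min\{1,1/(\kappa\mu)\}$. These bounds sum over $\cD$ to $O(\log(2/\mu))$. With $G(\theta):=\E_\x[|\Delta\zeta|\min\{r,t^{-1/4}\}]$, we conclude that
\begin{equation}\label{eq:err}
|F-\psi|\le C\eps t^{-1/4}+C\log(2/\mu)\,G,\qquad|\psi|\le CG\log t .
\end{equation}

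\emph{Proof of (i).} By \eqref{eq:fa}, we have $G\le C\eps\mu^{-1/3}$. Each $z_i$ has simple zeros, so \eqref{eq:err} gives $\|F-\psi\|_{L^{4/3}}\le C\eps$ and $\|\psi\|_{L^1}\le C\eps\log t$. Let $\Pi$ be the projection onto the harmonics $e^{2\ib j\theta}$ with $j\ge2$. Since $\psi$ is real and $\Pi F=0$,
\begin{equation}\label{eq:riesz}
\psi-Y_0=2\re\Pi(\psi-F).
\end{equation}
By M.~Riesz's theorem, $\Pi$ is bounded on $L^{4/3}$. This proves (i).

\emph{Proof of (ii).} Near $\theta_0$, we have $\mu\ge c$ and $\zeta(\x(\theta))\le C|\theta-\theta_0|^2$. There \eqref{eq:fb} gives
\[
G\le C\eps\big(|\theta-\theta_0|^{1/3}+t^{-1/24}\big).
\]
Evaluate the Abel means of radius $1-1/t$ of \eqref{eq:riesz} at $\theta_0$. The mean of $\psi$ is a Poisson integral, and by \eqref{eq:err} it is $O(\eps t^{-1/24}\log t)$. The mean of $Y_0$ is $Y_0(\theta_0)+O(\eps t^{-1}\log t)$. The mean of $\Pi(\psi-F)$ is bounded by
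\[
C\int_{|\theta-\theta_0|\le\pi/2}\frac{|\psi-F|}{|\theta-\theta_0|+1/t}\,d\theta\le C\eps(1+t^{-1/24}\log t).
\]
Hence $Y_0(\theta_0)=O(\eps)$.
\end{proof}

\subsection{From ellipses to quadratic polynomials}

\paragraph{An open family of ellipses.}
For $\x$ in the interior of $\mathcal C$ and $v\in V$, consider the linear program
\[
\max\Big\{\sum_jc_jf_j(v)^2/f_j(\x)\ :\ c\ge0,\ \sum_jc_jf_j=e\Big\}.
\]
Its feasible set is a nonempty polytope. The functions $f_j(v)^2/f_j(\x)$ have distinct poles, so they are linearly independent. For generic $(\x,v)$, the optimum is therefore a single vertex, and the ratios $f_j(v)/f_j(\x)$ are distinct. After renumbering and rescaling, this vertex expresses
\[
e=f_1+\dots+f_m,\qquad f_1,\dots,f_m\text{ linearly independent},\quad m\ge2 .
\]
By strict complementarity, there is $w\in V$ with $f_j(w)\ge f_j(v)^2/f_j(\x)$ for all $j$, with equality exactly for $j\le m$.

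Complete $f_1,\dots,f_m$ to a basis of $V^*$ by forms $y=(y_1,\dots,y_{n+1-m})$. Let $\pi(z,y)\in V$ be the point with coordinates $(z_1^2,\dots,z_m^2,y)$. Let $\cE$ be the set of curves
\[
\sigma(s)=(a+sb,\ y^0+sy^1+s^2y^2)
\]
with $a,b\in\R^m$ linearly independent and all $(a_i,b_i)\ne0$. It is open in a vector space. We regard each $f_j\circ\pi\circ\sigma$ as a binary quadratic form, so that $s=\infty$ is allowed and $GL_2(\R)$ acts on $\cE$ by reparametrization.

Consider the open set of $\sigma\in\cE$ for which these forms are positive definite for all $j>m$. It is nonempty, because it contains a lift of the curve $\x+2sv+s^2w$. Fix a connected component $\cU$ of this set. Let $U$ be the open set of points $\sigma(s)$, with $\sigma\in\cU$ and $s\in\R$, at which no $z_i$ vanishes. On $U$ the map $\pi$ is a local diffeomorphism, and $W:=\pi(U)$ is an open subcone of $\mathcal C$.

\paragraph{Negligible families.}
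For each $t\ge16$, fix a kernel of order $t$ with error $\eps\le2\eps_\X(t)$. A family $u$ of distributions indexed by $t$ is \emph{negligible}, written $u\approx0$, if $\langle u,\varphi\rangle=O(\eps)$ for each fixed test function $\varphi$. This property is local. It is preserved by differentiation, by multiplication with smooth functions, and by pull-back under submersions. We also use three elementary facts.
\begin{enumerate}
\item[(N1)] If $u$ is a polynomial of bounded degree in some of its variables and is negligible on a product of open sets, then its coefficients are negligible.
\item[(N2)] A negligible family in a fixed finite-dimensional space of continuous functions is $O(\eps)$ at each point.
\item[(N3)] If all fourth derivatives of $u$ are negligible on a box, then $u\approx p$ there for a family $p$ of polynomials of degree at most three.
\end{enumerate}
The first two follow by testing against a dual basis. The third holds because a test function on a box whose moments up to order three vanish is a sum of fourth derivatives of test functions.

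\begin{lemma}\label{lem:quad}
For each $\zeta\in V^*$ there are forms $g_1^\zeta,\dots,g_m^\zeta\in V^*$, depending on $t$, such that $A(\zeta,f_i)\approx f_i\,g_i^\zeta$ on $W$ for $i\le m$. The coefficients of $\sum_if_ig_i^\zeta$ are $O(\eps)$.
\end{lemma}

\begin{proof}
On $U$, put $\omega_i(z,y)=A_{\pi(z,y)}(\zeta,f_i)/z_i$. For a vector $v=(b,y^1)$, write $\omega[v]=\sum_ib_i\omega_i$. Lemma~\ref{lem:ellipse}(i), applied to $\gamma=\pi\circ\sigma$ and $h_i=f_i$, gives
\begin{equation}\label{eq:law}
\omega(\sigma(s))[\sigma'(s)]\approx Y_\sigma(s)
\end{equation}
on the open set of pairs $(\sigma,s)$ with $\sigma\in\cU$ and $\sigma(s)\in U$.

Differentiate three times in $s$, and use $p=\sigma(s)$, $v=\sigma'(s)$, $v'=\sigma''(s)$ and $s$ as coordinates. We obtain $(\partial_v^3+3\partial_v\partial_{v'})\,\omega[v]\approx0$. This expression is polynomial in $(v,v')$. By (N1), we get $\partial_v^3\omega[v]\approx0$ on $U$ for every $v$. Polarization gives $\partial_v^3\omega[w]+3\partial_v^2\partial_w\omega[v]\approx0$, and applying $\partial_v$ gives $\partial_v^4\omega[w]\approx0$ for all $v,w$. By (N3), near each $p\in U$ we have $\omega\approx\Omega^p$ for a vector $\Omega^p$ of cubic polynomials.

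Suppose that $p$ lies on $\sigma_0\in\cU$. By \eqref{eq:law} and (N1), the relation $\Omega^p(\sigma(s))[\sigma'(s)]\approx Y_\sigma(s)$ holds coefficientwise in $s$, for $\sigma$ near $\sigma_0$. The right side does not involve $p$. Hence, up to $O(\eps)$, the coefficients of $\Omega^p$ are the same for all $p\in U$ on $\sigma_0$. Since $\cU$ is connected, a single $\Omega$ satisfies $\omega\approx\Omega$ on all of $U$.

Give weight $1$ to $z$ and weight $2$ to $y$. The set $U$ is invariant under the corresponding scaling, and $\omega$ is homogeneous of weight $3$. We may therefore discard all monomials of $\Omega$ of other weights. Next, for each $k\le m$, the curves of $\cU$ fill a neighborhood of some point with $z_k=0$. So $U$ contains a nonempty open set invariant under $z_k\mapsto-z_k$. On that set, $\omega_k$ is odd in $z_k$ and the other $\omega_i$ are even, and we may discard the monomials of the wrong parity. What remains has the form $\Omega_i=z_i\,g_i^\zeta\circ\pi$ with $g_i^\zeta$ linear. The last assertion follows from $\sum_iA(\zeta,f_i)=A(\zeta,e)=0$.
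\end{proof}

Let $J$ be the set of indices $j>m$ such that $A(f_j,f_i)\approx0$ on $W$ for all $i\le m$. Let $\cU_J$ be the component containing $\cU$ of the set of $\sigma\in\cE$ with $f_j\circ\pi\circ\sigma$ positive definite for all $j\in J$.

\begin{lemma}\label{lem:dense}
The set $\cU$ is dense in $\cU_J$.
\end{lemma}

\begin{proof}
Suppose not. Then the frontier of $\cU$ disconnects $\cU_J$. Being semialgebraic, it has codimension one. For each $\sigma$ in this frontier, $\pi\circ\sigma$ lies in $\mathcal C$, and there is $j>m$ with $j\notin J$ such that $q\circ\sigma$ has a double zero, where $q=f_j\circ\pi$. We will show that one such $j$ belongs to $J$.

\emph{Degenerate contacts.} In the coordinates $(p,v,v',s)$, a double zero means $q(p)=0=dq_p(v)$. If $dq$ vanishes somewhere, then $q=\sum_ic_iz_i^2$. At least two $c_i$ are positive, because $\cU\neq\emptyset$, and at least one is negative, because $f_j$ is irredundant. Thus the critical points of $q$ have codimension at least three.

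It follows that the pairs $(\sigma,s)$ with a double zero have codimension at least two. Those that also satisfy $z_i(p)=0$ for some $i$ have codimension at least three, since $f_i$ and $f_j$ are linearly independent and $\pi$ has finite fibers. Consequently, the curves with a double zero at which some $z_i$ vanishes have codimension at least two in $\cE$. They include all curves with $q\circ\sigma\equiv0$.

\emph{A generic contact.} We can therefore choose $j\notin J$ and a curve $\sigma_0$, outside this exceptional set, near which the frontier is a smooth hypersurface $H$ of curves touching $\{q=0\}$. After a reparametrization of positive determinant, $\sigma_0$ touches at $s=0$. For $\sigma$ near $\sigma_0$, the quadratic $q\circ\sigma$ attains its minimum $\nu(\sigma)$ at a point $s_0(\sigma)$, and both depend smoothly on $\sigma$. We have $d\nu\ne0$, because $dq\ne0$ at $\sigma_0(0)$. Locally, therefore, $H=\{\nu=0\}$ and $\cU=\{\nu>0\}$. In particular, the contact data $(\sigma(s_0),\sigma'(s_0))$, for $\sigma\in H$, fill an open subset of the tangent bundle of $\{q=0\}$.

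Fix $s_1\ne0$ such that no $z_i$ vanishes at $\sigma_0(s_1)$. The values $\sigma(0)$ and $\sigma(s_1)$ can be varied independently. Hence $\sigma_0(s_1)\in U$, and $(\sigma,s)\mapsto\sigma(s)$ is a submersion on $H\times\R$ near $(\sigma_0,s_1)$. We may thus pull back Lemma~\ref{lem:quad} to a neighborhood of this point, and we shrink $H$ accordingly. Write $\gamma=\pi\circ\sigma$ and $g_i=g_i^{f_j}$. We claim that the restriction of each $g_i$ to the hyperplane $\{f_j=0\}$ is $O(\eps)$.

\emph{Case 1: $f_j\notin\myspan(f_1,\dots,f_m)$.} Lemma~\ref{lem:ellipse}(i) with $\zeta=f_j$, together with Lemma~\ref{lem:quad}, gives
\[
\sum_ib_i(a_i+sb_i)\,g_i(\gamma(s))\approx Y_\sigma(s)
\]
near $(\sigma_0,s_1)$ in $H\times\R$. By (N1), this holds coefficientwise in $s$, so we can substitute $s=s_0(\sigma)$. Lemma~\ref{lem:ellipse}(ii) and (N2) then give $\sum_ib_iz_i\,g_i(\pi(p))=O(\eps)$ for all contact data $(p,v)$, where $p=(z,y)$ and $b$ is the $z$-part of $v$. Since $q$ depends on $y$, the equation $dq_p(v)=0$ leaves $b$ free. The claim follows.

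\emph{Case 2: $f_j=\sum_{i\le m}c_if_i$.} For a small fixed $\eta>0$, the identity $e=\sum_i(1-\eta c_i)f_i+\eta f_j$ is a second decomposition of $e$ into facet functions. Every curve of $H$ satisfies the hypotheses of Lemma~\ref{lem:ellipse} for this decomposition. Apply part (i) with $\zeta=f_k$, $k\le m$, and use the symmetry of $A$. Near $(\sigma_0,s_1)$ we get
\[
\sum_i(1-\eta c_i)\,b_i(a_i+sb_i)\,g_i^{f_k}(\gamma(s))+\eta\,\frac{(f_kg_k)(\gamma(s))}{s-s_0(\sigma)}\approx\tilde Y_\sigma(s),
\]
with $\tilde Y_\sigma$ of degree at most two. Multiply by $s-s_0(\sigma)$, use (N1), and substitute $s=s_0(\sigma)$. By (N2), we find that $f_kg_k=O(\eps)$ at each contact point. Since $f_k\ne0$ there, the claim follows.

In both cases $g_i=\alpha_if_j+O(\eps)$ for scalars $\alpha_i$. By Lemma~\ref{lem:quad}, the coefficients of $f_j\sum_i\alpha_if_i$ are $O(\eps)$. The forms $f_1,\dots,f_m$ are linearly independent, so $\alpha_i=O(\eps)$ for all $i$. Hence $j\in J$, a contradiction.
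\end{proof}

\subsection{Proof of Theorem~\ref{th:polytope}}

\begin{proof}
Part (c) was proved in Section 3.2. In part (a), the lower bound is Lemma~\ref{lem:spread}. The upper bound is known. Slot \cite{Slot} constructs nonnegative kernels of the form \eqref{eq:diag} on the simplex, with $1-\lambda_k=O(1/t^2)$ for each fixed $k$. Their tensor products, as in \cite{Mag,TT}, are degree-preserving kernels of order $O(t)$ with error $O(1/t^2)$.

We prove (b) by induction on $n$; there is nothing to prove for $n=1$. Since $\eps_\X$ is nonincreasing, it suffices to treat $t\ge16$. Put
\[
E:=\myspan(f_1,\dots,f_m)\cap\myspan(e,\ f_j:j\in J).
\]
Suppose first that $E$ contains a form $\zeta\notin\R e$. By the definition of $J$, we have $A(\zeta,\zeta)\approx0$ on $W$. Test this nonnegative homogeneous function against a nonnegative bump and compare with \eqref{eq:lower}. This gives $\log t/t^2=O(\eps)$, as required.

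Suppose now that $E=\R e$. We can then choose the forms $y$ so that $f_j\in\myspan(e,y)$ for all $j\in J$, which only changes the coordinates on $\cE$. The polyhedron
\[
\X_J:=\{e=1,\ f_i\ge0\ (i\le m),\ f_j\ge0\ (j\in J)\}\supseteq\X
\]
is the Cartesian product of an $(m-1)$-simplex and a polyhedron $\X'$ in the variables $y$.

Let $\x^*$ be an interior point of $\X_J$. Start from any $\sigma\in\cU$ and deform its $y$-part linearly into $\|a+sb\|^2y(\x^*)$. Then, keeping this formula, move $(a,b)$ until its span contains the vector $(\sqrt{f_i(\x^*)})_{i\le m}$. For $m=2$ no motion is needed, and for $m\ge3$ the set of admissible pairs $(a,b)$ is connected. Both deformations stay in $\cU_J$. Thus the image under $\pi$ of some curve in $\cU_J$ meets the ray through $\x^*$. By Lemma~\ref{lem:dense}, this image lies in $\mathcal C$, so $\x^*\in\X$.

Therefore $\X=\X_J$. The polytope $\X'$ has smaller dimension and is not a product of simplices, since $\X$ is not. A kernel $\K$ on $\X$ induces the kernel $u\mapsto\K(1\otimes u)(\x_0,\cdot)$ on $\X'$, where $\x_0$ is any point of the simplex. The induced kernel satisfies \eqref{K1}--\eqref{K3} and has no larger error. Hence $\eps_\X(t)\ge\eps_{\X'}(t)$, and the induction hypothesis concludes the proof.
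\end{proof}

\section{Concluding remarks}

For degree-preserving kernels, the quadratic rate on set products does not survive any tilt, and among polytopes it characterizes products of simplices. Our lower bounds use \eqref{K3} for degrees that grow with $t$. They do not apply to operators that preserve $\R[\x]_d$ only for the degree $d$ of the objective, or to kernels defined on a larger set. A kernel proof of a quadratic rate on a trapezoid, an octahedron or a tilted bi-sphere must therefore give up \eqref{K3}, and with it the diagonal form \eqref{eq:diag}.

Three questions remain open. We do not know whether the logarithm in Theorem~\ref{th:polytope}(b) can always be replaced by a power of $t$; the square pyramid is a first test case. We do not know whether the logarithm in Theorem~\ref{th:upper} is necessary. Finally, the classification of all convex bodies with $\eps_\X(t)=O(1/t^2)$ would require an analog of Lemma~\ref{lem:quad} for curved boundaries.

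\end{document}
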